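# Federated Learning at the Cubic Newton Rate: Tight Round Complexity under Gradient Divergence and Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dinh et al. analyze non-convex Federated Learning (FL) when each device's gradient differs from the global gradient by at most $\sigma$ times the norm of the latter. Their algorithm reaches squared gradient norm $\epsilon$ in $O(1/\epsilon)$ communication rounds. We determine how far this can be improved when the smooth local losses also have $\rho$-Lipschitz Hessians, all devices participate, and local gradients and Hessian-vector products are exact. For every $\sigma>1$ and all sufficiently small $\epsilon$, the optimal dimension-free number of rounds is $\Theta(\sigma\sqrt{\rho}\,\Delta\,\epsilon^{-3/4})$, where $\Delta$ is the initial cost gap. This is $\sigma$ times the iteration count of the cubic-regularized Newton method. Our algorithm attains it by exchanging only vectors, without assuming that the local Hessians are close to each other. The matching lower bound holds, in sufficiently high dimension, for all randomized algorithms with unlimited messages and any fixed local computation budget.

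**KEYWORDS:** Federated Learning, Non-Convex Optimization, Communication Complexity, Lower Bounds

## 1 INTRODUCTION

In Federated Learning (FL), user devices train a common model while their data stay local [12]. Synchronizing with the server is usually far slower than computing on a device. FL algorithms therefore do substantial local work between rounds, and the benefit of this work depends on how heterogeneous the local losses are.

Dinh et al. [5] measure heterogeneity by the $\sigma_n$-divergence condition $\|\nabla F_n-\nabla\bar F\|\le\sigma_n\|\nabla\bar F\|$, where $F_n$ is the loss of device $n$ and $\bar F$ is the global loss. For $L$-smooth, weakly convex losses, their algorithm FedProxVR is guaranteed to reach squared gradient norm $\epsilon$ in $\Delta/(\Theta\epsilon)$ rounds. Their "federated factor" $\Theta$ makes this bound at least $2(1+\bar\sigma^2)L\Delta/\epsilon$, where $\bar\sigma$ is the root mean square of the $\sigma_n$.

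If the Hessians are $\rho$-Lipschitz, two faster baselines are available. Restarted accelerated gradient descent exchanges vectors and takes $O(\epsilon^{-7/8})$ rounds [9]. This rate is optimal for methods that evaluate one global gradient per round [19, 20]. The cubic-regularized Newton method takes $O(\epsilon^{-3/4})$ rounds [13], but it exchanges matrices. Gradient divergence seems an unlikely way to combine the two advantages, since it allows the local Hessians to differ by order $L$. We show that it does combine them, and we find the exact price. Our contributions, for smooth local losses with Lipschitz Hessians and full participation, are as follows.

- We propose FedTangent, a deterministic algorithm that uses exact local gradients and Hessian-vector products and sends $O(1)$ vectors per device and round. It takes $O((1+\bar\sigma)\sqrt\rho\,\Delta\,\epsilon^{-3/4})$ rounds, plus an additive term that is $1+\bar\sigma$ times a squared logarithm. *The smoothness constant $L$ appears only inside that logarithm.*
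- We prove a lower bound for randomized algorithms with arbitrary messages and any fixed number of local oracle calls per round, in sufficiently high dimension. For divergence $\sigma>1$ and small $\epsilon$, it *matches the upper bound up to an absolute constant*.
- We locate the crossover. In the high-accuracy regime, the divergence condition improves on accelerated gradient descent until $\sigma^2$ reaches the order of $L/(\sqrt\rho\,\epsilon^{1/4})$, and not beyond.

Sections 2 and 3 cover related works and the system model. Section 4 presents the algorithm and both bounds. The proofs are in the Appendix.

## 2 RELATED WORKS

The divergence condition of [5] is a per-device form of the dissimilarity condition of FedProx [10] and of the strong growth condition [17]. The non-convex rates in these works are of order $1/\epsilon$. Yuan and Li [18] remove the condition at the cost of a slower rate. Minimax round complexities have been studied for non-convex losses with uniformly similar Hessians [15] and for convex stochastic problems under interpolation [14].

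Several distributed Newton methods avoid sending matrices. Ghosh et al. [6] need local Hessians that approximate the global one. C2EDEN [11] transmits Hessians gradually and pays a factor $\sqrt d$ in rounds, where $d$ is the dimension. DINGO [4] minimizes the gradient norm through local least-squares problems, which resemble our local surrogate. To our knowledge, no dimension-free $O(\epsilon^{-3/4})$ bound with vector messages was known under gradient divergence.

Two ideas from other fields motivated our inner loop. Relative boundedness of operators gives splitting errors that do not depend on the operators' norms [7]. The effective spectral gap lemma [8] replaces a condition number by the norm of a witness. We use neither result in the proofs.

Our lower bound builds on the sign-definite chain of Carmon et al. [2] and the odd-even splitting of Arjevani and Shamir [1]. Slowing a non-convex chain by ill-conditioned quadratics goes back to [3], and sharp block constructions are due to Zhou [20] and Zhang et al. [19]. Like [19], we disclose hidden directions on a fixed schedule. Those two works count sequential queries to one function. Our instance must also satisfy the divergence condition at every point and withstand many local queries per round.

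## 3 SYSTEM MODEL

A server is connected to $N$ devices. Device $n$ holds $D_n$ of the $D$ samples and has loss $F_n:\mathbb R^d\to\mathbb R$. Write $\mathbb E_n$ for the average with weights $D_n/D$, and let $\operatorname{rms}(u_n):=(\mathbb E_n\|u_n\|^2)^{1/2}$. The global loss is $\bar F:=\mathbb E_nF_n$. A model $w$ is *$\epsilon$-accurate* if $\|\nabla\bar F(w)\|^2\le\epsilon$.

**Assumption 1.** *Each $F_n$ is twice differentiable, $\bar F(0)-\inf\bar F\le\Delta$, and for all $n,w,w'$,*

$$\|\nabla^2F_n(w)\|\le L,\tag{1}$$
$$\|\nabla^2F_n(w)-\nabla^2F_n(w')\|\le\rho\|w-w'\|,\tag{2}$$
$$\|\nabla F_n(w)-\nabla\bar F(w)\|\le\sigma_n\|\nabla\bar F(w)\|.\tag{3}$$

Compared with [5], we add (2) and make no separate assumption on weak convexity. The local Hessians may be far apart. For example, $F_1=Lw_1^2/2$ and $F_2=Lw_2^2/2$ with equal weights satisfy (3) with $\sigma_n=1$.

Let $\bar\sigma^2:=\mathbb E_n\sigma_n^2$ and $B:=\sqrt{1+\bar\sigma^2}$. Our upper bound uses (3) only through its consequence

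$$\operatorname{rms}(\nabla F_n(w))\le B\big(\|\nabla\bar F(w)\|+\sqrt\epsilon\big).\tag{4}$$

Unlike (3), condition (4) does not force the devices to share exact stationary points. The results are expressed through

$$T_0:=\frac{\sqrt\rho\,\Delta}{\epsilon^{3/4}},\qquad \kappa:=\frac{L}{\sqrt\rho\,\epsilon^{1/4}}.$$

The iteration counts of cubic Newton, accelerated gradient descent and gradient descent are of order $T_0$, $\sqrt\kappa\,T_0$ and $\kappa T_0=L\Delta/\epsilon$, respectively.

An *oracle call* by device $n$ at $(w,v)$ returns $F_n(w)$, $\nabla F_n(w)$ and $\nabla^2F_n(w)v$. In a *round*, each device makes at most $\tau$ adaptive calls, after which messages are exchanged through the server. Algorithms know the problem parameters. Their queries, messages and output may be any measurable functions of the available information and a shared random seed.

## 4 ALGORITHM DESIGN AND ANALYSIS

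### 4.1 Algorithm Design

A small error in $w$ can cause an error $L$ times larger in $\nabla\bar F(w)$. To avoid correcting such errors at every step, FedTangent maintains a pair $P=(w,q)$ near the *gradient graph* $\mathcal G:=\{(y,\nabla\bar F(y))\}$. Distance is measured by

$$\|(w,q)\|_\gamma^2:=\gamma^2\|w\|^2+\|q\|^2 .$$

Thus $q$ approximates the gradient at some point near $w$, while $\nabla\bar F(w)$ itself may be large.

At a base point $w$, let $g_n:=\nabla F_n(w)$ and $H_n:=\nabla^2F_n(w)$, with averages $g$ and $H$. The tangent plane of $\mathcal G$ is $\mathcal A_w:=\{(w+u,\,g+Hu):u\in\mathbb R^d\}$.

**Local model update:** The routine $\mathrm{Proj}(w,Z;\gamma,M,k)$ approximately projects a target $Z=(w+\alpha,\beta)$ onto $\mathcal A_w$. Let $\mu:=M\gamma$ and $\Lambda_n:=\mu^2I+H_n^2$. Device $n$ first finds a point $u_n^0$ at which the surrogate

$$J_n(u):=\|g_n+H_nu\|^2+\mu^2\|u\|^2$$

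is at most twice its minimum. This surrogate is strongly convex even if $H_n$ is indefinite. The device also uses a polynomial $C_n$ in $H_n$ satisfying $\frac12\Lambda_n^{-1}\preceq C_n\preceq\Lambda_n^{-1}$. Appendix A.3 constructs both.

For local displacements $\mathbf u=(u_n)$, define $\bar u:=\mathbb E_nu_n$, $\bar q:=\mathbb E_n[g_n+H_nu_n]$, $Y(\mathbf u):=(w+\bar u,\bar q)$ and

$$\Phi(\mathbf u):=\|Y(\mathbf u)-Z\|_\gamma^2+\mu^2\operatorname{rms}(u_n-\bar u)^2 .$$

Starting from $\mathbf u^0$, the devices run $k$ steps of the accelerated method of Appendix A.2 on $\Phi/2$, in the norm $\|\mathbf u\|_C^2:=\mathbb E_n\langle u_n,C_n^{-1}u_n\rangle$. The routine returns $Y(\mathbf u^k)$. In this norm, the $n$-th component of the gradient is

$$C_n\big[\gamma^2(\bar u-\alpha)+\mu^2(u_n-\bar u)+H_n(\bar q-\beta)\big].$$

Each step therefore needs one round, in which the server averages two vectors.

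**Global model update:** Let $\nu\le1/100$ be a small absolute constant, fixed in Appendix C. The server compares candidate moves using the score

$$E\big((w,q),(w',q')\big):=\tfrac12\langle q+q',w'-w\rangle+\tfrac1{100}\sqrt{\nu/\rho}\,\big(\|q'\|^{3/2}-\|q\|^{3/2}\big).$$

It tries three moves: descend, halve the gradient, or double the gradient. The last move exploits negative curvature. Once $q$ is small, a refinement phase raises $\gamma$ to $L$, which makes $\nabla\bar F(w)$ small as well.

**Algorithm 1: FedTangent**

1. Set $P=(w,q)=(0,0)$, $a=\max\{\nu^{-2}(\rho\Delta^2)^{1/3},\sqrt\epsilon\}$, $M=32B/\nu$ and $k=\lceil64M/\nu\rceil$.
2. While $a>\sqrt\epsilon/4$, set $\gamma=\sqrt{\rho a/\nu}$ and do one of the following.
   - *Warm-up step*, if $\|q\|<a$. Set $P\leftarrow\mathrm{Proj}(w,P;\gamma,M,k)$, then $a\leftarrow\max\{\|q\|,a/2\}$.
   - *Main step*, otherwise. Compute $Y_i=\mathrm{Proj}(w,Z_i;\gamma,M,k)$ for $Z_1=(w-q/\gamma,q)$, $Z_2=(w,q/2)$ and $Z_3=(w,2q)$. Replace $P$ by the $Y_i$ that minimizes $E(P,Y_i)$, then set $a\leftarrow\|q\|$.
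3. Set $\gamma_0=\sqrt{\rho a/\nu}$ and $\ell=\max\{1,\lceil\log_2(L/\gamma_0)\rceil\}$.
4. *Refinement.* For $j=0,\dots,\ell-1$, set $P\leftarrow\mathrm{Proj}(w,P;2^j\gamma_0,128B,\lceil40000B\ell\rceil)$.
5. Output $w$.

### 4.2 FedTangent's Convergence Analysis

We begin with the inner loop.

**Lemma 1.** *Assume (1), (2) and (4), and let $M\ge1$. Let $Z^*=(w+u^*,q^*)$ be the projection of $Z$ onto $\mathcal A_w$ in $\|\cdot\|_\gamma$. Suppose that $r$ and $b$ satisfy*

$$\max\{\gamma\|u^*\|,\|Z-Z^*\|_\gamma\}\le r,\qquad\max\{r,\|q^*\|,\sqrt\epsilon\}\le b\le\frac{\gamma^2}{4\rho}.$$

*Then $Y=\mathrm{Proj}(w,Z;\gamma,M,k)$ is computed in $O(k)$ rounds and satisfies*

$$\|Y-Z^*\|_\gamma\le\frac{4Br}{M}+\frac{7(Mr+3Bb)}{k}.\tag{5}$$

**Remark 1.** The bound (5) does not involve $L$. Near a point with small gradient, (2) and (4) force $\operatorname{rms}(H_nv)=O(B)(\|Hv\|+\gamma\|v\|)$. Disagreement between devices can therefore cause a large gradient error only in directions of large global curvature. In those directions, a small change of the model absorbs the error.

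We next give the global guarantee.

**Theorem 1.** *Under Assumption 1, or with (3) weakened to (4), FedTangent outputs an $\epsilon$-accurate model after*

$$T=O\Big(\sqrt{1+\bar\sigma^2}\,\Big[\frac{\sqrt\rho\,\Delta}{\epsilon^{3/4}}+\log^2(2+\kappa)\Big]\Big)$$

*rounds. In each round, a device exchanges $O(d)$ real numbers and makes $O((1+\kappa)\log(2+\kappa))$ oracle calls. Its total number of calls is $O\big(T+(L\Delta/\epsilon+\kappa)\log(2+\kappa)\big)$.*

**Remark 2.**

1. When $T_0\ge1$, the local work beyond $O(1)$ calls per round is that of gradient descent, up to a logarithm. The calls are to the full local loss, and we claim no saving in sample gradients over variance reduction.
2. As in [5], the guarantee is first-order stationarity. The output may be near a saddle point.

### 4.3 Optimality of FedTangent

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\sigma>1$, $\kappa\ge C$, $T_0\ge C$ and $\tau\in\mathbb N$. There is a dimension $d$ in which every randomized algorithm with $\tau$ calls per device and round, and with at most*

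$$c\min\{\sigma,\sqrt\kappa\}\,T_0$$

*rounds, fails to be $\epsilon$-accurate with probability at least $9/10$ on some instance of Assumption 1. The instance has two equally weighted devices and $\sigma_1=\sigma_2=\sigma$. It also satisfies $\nabla^2F_n\succeq-C\sqrt\rho\,\epsilon^{1/4}I$.*

Let $T^*$ be the least number of rounds that suffices, for some finite $\tau$ independent of $d$, to succeed with probability $1/2$ on every instance of Assumption 1 with all $\sigma_n\le\sigma$. For $\kappa$ and $T_0$ above an absolute constant, the method of Li and Lin [9] finds an $\epsilon$-accurate model with $O(\sqrt\kappa\,T_0)$ evaluations of $\nabla\bar F$. Combining this with Theorems 1 and 2 gives the following.

**Corollary 1.** *There is an absolute constant $C$ such that, if $\sigma>1$, $\kappa\ge C$ and $T_0\ge C\log^2\kappa$, then*

$$T^*=\Theta\Big(\min\Big\{\frac{\sigma\sqrt\rho\,\Delta}{\epsilon^{3/4}},\ \frac{L^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/8}}\Big\}\Big).$$

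**Remark 3.**

1. For fixed $L,\rho,\Delta$ and $\sigma>1$, these conditions hold for all small $\epsilon$, and the first term is then the minimum.
2. Give every sample on device $n$ the loss $F_n$. The hard instance then satisfies all assumptions of [5] whenever their weak convexity parameter $\lambda$ is at least $C\sqrt\rho\,\epsilon^{1/4}$. The lower bound thus covers FedProxVR with either SVRG or SARAH.
3. Theorem 2 cannot extend to $\sigma<1$. If $\sigma_n<1$, a gradient step on $F_n$ of size $(1-\sigma_n)/(4L)$ decreases $\bar F$ by at least $(1-\sigma_n)^2\|\nabla\bar F\|^2/(8L)$. Device $n$ can therefore run alone until $\|\nabla F_n\|\le(1-\sigma_n)\sqrt\epsilon$, which certifies $\epsilon$-accuracy.
4. The dimension must grow with $\tau$. If $\tau\ge d$ and messages are unlimited, the devices can send their Hessians and run cubic Newton.

## 5 CONCLUSIONS

For smooth local losses with Lipschitz Hessians, gradient divergence lets FL reach the cubic Newton rate with vector messages. For $\sigma>1$, at high accuracy and in high dimension, the cost of heterogeneity is a factor of exactly order $\sigma$ in rounds. Partial participation, sampled local derivatives and second-order stationarity remain open.

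## REFERENCES

[1] Y. Arjevani and O. Shamir. 2015. Communication Complexity of Distributed Convex Learning and Optimization. *NeurIPS*.

[2] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. 2020. Lower Bounds for Finding Stationary Points I. *Math. Program.* 184.

[3] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. 2021. Lower Bounds for Finding Stationary Points II: First-Order Methods. *Math. Program.* 185.

[4] R. Crane and F. Roosta. 2019. DINGO: Distributed Newton-Type Method for Gradient-Norm Optimization. *NeurIPS*.

[5] C. T. Dinh, N. H. Tran, T. D. Nguyen, W. Bao, A. Y. Zomaya, and B. B. Zhou. 2020. Federated Learning with Proximal Stochastic Variance Reduced Gradient Algorithms. *ICPP*.

[6] A. Ghosh, R. K. Maity, A. Mazumdar, and K. Ramchandran. 2021. Escaping Saddle Points in Distributed Newton's Method with Communication Efficiency and Byzantine Resilience. arXiv:2103.09424.

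[7] T. Ichinose, H. Tamura, H. Tamura, and V. Zagrebnov. 2001. Note on the Paper "The Norm Convergence of the Trotter–Kato Product Formula with Error Bound" by Ichinose and Tamura. *Commun. Math. Phys.* 221.

[8] T. Lee, R. Mittal, B. Reichardt, R. Špalek, and M. Szegedy. 2011. Quantum Query Complexity of State Conversion. *FOCS*.

[9] H. Li and Z. Lin. 2023. Restarted Nonconvex Accelerated Gradient Descent: No More Polylogarithmic Factor in the $O(\epsilon^{-7/4})$ Complexity. *JMLR* 24.

[10] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith. 2020. Federated Optimization in Heterogeneous Networks. *MLSys*.

[11] C. Liu, L. Chen, L. Luo, and J. C. S. Lui. 2023. Communication Efficient Distributed Newton Method with Fast Convergence Rates. arXiv:2305.17945.

[12] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. 2017. Communication-Efficient Learning of Deep Networks from Decentralized Data. *AISTATS*.

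[13] Y. Nesterov and B. Polyak. 2006. Cubic Regularization of Newton Method and Its Global Performance. *Math. Program.* 108.

[14] K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. 2026. The Minimax Complexity of Federated Optimization under Interpolation: The Role of Oracle Models. arXiv:2610.38354.

[15] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. 2022. Towards Optimal Communication Complexity in Distributed Non-Convex Optimization. *NeurIPS*.

[16] P. Tseng. 2008. On Accelerated Proximal Gradient Methods for Convex-Concave Optimization. Manuscript.

[17] S. Vaswani, F. Bach, and M. Schmidt. 2019. Fast and Faster Convergence of SGD for Over-Parameterized Models and an Accelerated Perceptron. *AISTATS*.

[18] X.-T. Yuan and P. Li. 2022. On Convergence of FedProx: Local Dissimilarity Invariant Bounds, Non-smoothness and Beyond. arXiv:2206.05187.

[19] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. 2026. Matching Lower Bounds for Randomized First-Order Methods in Hessian-Lipschitz Nonconvex Optimization. arXiv:2610.00245.

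[20] D. Zhou. 2026. Sharp First-Order Lower Bounds for Higher-Order Smooth Nonconvex Optimization. arXiv:2606.05438.

## A REVIEW OF USEFUL EXISTING RESULTS

### A.1 Lipschitz Hessians

If $F$ has a $\rho$-Lipschitz Hessian, Taylor's theorem and the trapezoid rule give

$$\|\nabla F(w+u)-\nabla F(w)-\nabla^2F(w)u\|\le\tfrac\rho2\|u\|^2,\tag{6}$$
$$\big|F(y')-F(y)-\tfrac12\langle\nabla F(y)+\nabla F(y'),y'-y\rangle\big|\le\tfrac\rho{12}\|y'-y\|^3.\tag{7}$$

### A.2 Accelerated gradient method

Let $\phi$ be convex and $1$-smooth on a Euclidean space. Set $\omega_0=1$, define $\omega_{t+1}>0$ by $\omega_{t+1}^2=(1-\omega_{t+1})\omega_t^2$, and iterate from $z^0=u^0$:

$$y^t=(1-\omega_t)u^t+\omega_tz^t,\quad u^{t+1}=y^t-\nabla\phi(y^t),\quad z^{t+1}=z^t-\nabla\phi(y^t)/\omega_t.$$

Then, for *every* comparison point $u$ (see [16]),

$$\phi(u^k)\le\phi(u)+2\|u^0-u\|^2/k^2.\tag{8}$$

Indeed, $\phi(u^{t+1})\le\phi(x)+\frac12\|y^t-x\|^2-\frac12\|u^{t+1}-x\|^2$ for all $x$. Take $x=(1-\omega_t)u^t+\omega_tu$, use convexity, subtract $\phi(u)$ and divide by $\omega_t^2$. The resulting inequalities telescope, and $\omega_{k-1}\le2/(k+1)$.

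### A.3 Polynomial preconditioning

A scaled Chebyshev polynomial $\pi$ of degree $O(1+L/\mu)$ satisfies $\pi(0)=1$ and $|\pi|\le1/2$ on $[\mu^2,\mu^2+L^2]$. Hence $C_n:=(I-\pi(\Lambda_n)^2)\Lambda_n^{-1}$ is a polynomial in $H_n$ with $\frac12\Lambda_n^{-1}\preceq C_n\preceq\Lambda_n^{-1}$.

The step $u\leftarrow u-C_n(\Lambda_nu+H_ng_n)$ reduces $J_n(u)-\min J_n$ by a factor of at least $4$. Moreover,

$$\min J_n=\mu^2\langle g_n,\Lambda_n^{-1}g_n\rangle\ge J_n(0)/(1+L^2/\mu^2).$$

So $\lceil\log_2(1+L/\mu)\rceil$ steps from $0$ produce $u_n^0$. The number of oracle calls per device in one run of Proj is therefore

$$O\big((1+L/\mu)(k+\log(2+L/\mu))\big).\tag{9}$$

### A.4 Haar matrices

Let $W$ be a Haar-distributed orthogonal matrix, and let a deterministic procedure adaptively request products $Wx$ or $W^\top x$. Given the replies so far, $W$ is uniformly distributed over the orthogonal matrices consistent with them. This standard fact follows by induction from the invariance of Haar measure; see, for example, the proof of [19, Lemma 7.1].

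## B PROOF OF LEMMA 1

Let $\Gamma:=(H^2+\gamma^2I)^{1/2}$. We first show that $\Gamma$ dominates the local Hessians.

**Lemma 2.** *Under the hypotheses of Lemma 1, $\operatorname{rms}(g_n+H_nu^*)\le3Bb$, and $\operatorname{rms}(H_nv)\le4B\|\Gamma v\|$ for all $v$.*

*Proof:* Apply (4) at $w+u$, and apply (6) to $F_n$ and $\bar F$. Since $B\ge1$,

$$\operatorname{rms}(g_n+H_nu)\le B\big(\|g+Hu\|+\sqrt\epsilon+\rho\|u\|^2\big).$$

If $\|v\|\le b/\gamma$, then $\rho\|u^*\pm v\|^2\le4\rho b^2/\gamma^2\le b$. Hence

$$\operatorname{rms}\big(g_n+H_n(u^*\pm v)\big)\le B(\|Hv\|+3b).$$

Taking $v=0$ gives the first claim. For $\|v\|=b/\gamma$, subtracting the two families gives

$$\operatorname{rms}(H_nv)\le B(\|Hv\|+3\gamma\|v\|)\le\sqrt{10}\,B\|\Gamma v\|.$$

This extends to all $v$ by homogeneity. ∎

**Distance to the tangent plane.** Fix any $\mathbf u$. Put $\delta:=\operatorname{rms}(u_n-\bar u)$ and

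$$\xi:=\bar q-g-H\bar u=\mathbb E_n[H_n(u_n-\bar u)].$$

By symmetry of $H_n$ and Lemma 2, $\langle\xi,v\rangle=\mathbb E_n\langle u_n-\bar u,H_nv\rangle\le4B\delta\|\Gamma v\|$ for all $v$. Therefore $\|\Gamma^{-1}\xi\|\le4B\delta$.

The point of $\mathcal A_w$ with displacement $\bar u+H\Gamma^{-2}\xi$ differs from $Y(\mathbf u)$ by $(H\Gamma^{-2}\xi,-\gamma^2\Gamma^{-2}\xi)$. This difference has $\gamma$-norm $\gamma\|\Gamma^{-1}\xi\|$, so

$$\operatorname{dist}_\gamma(Y(\mathbf u),\mathcal A_w)\le4B\gamma\delta.\tag{10}$$

**Optimization error.** Since $\mu\ge\gamma$, the quadratic part of $\Phi$ satisfies

$$\gamma^2\|\bar u\|^2+\|\mathbb E_nH_nu_n\|^2+\mu^2\delta^2\le\mathbb E_n\langle u_n,\Lambda_nu_n\rangle\le\|\mathbf u\|_C^2.$$

Thus $\Phi/2$ is convex and $1$-smooth in $\|\cdot\|_C$. Let $\mathbf u^*$ have all components equal to $u^*$, so that $\Phi(\mathbf u^*)=\|Z^*-Z\|_\gamma^2$. The triangle inequality for the vectors $(\mu u,g_n+H_nu)$ gives

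$$\|\Lambda_n^{1/2}(u_n^0-u^*)\|\le\sqrt{J_n(u_n^0)}+\sqrt{J_n(u^*)}\le(1+\sqrt2)\sqrt{J_n(u^*)}.$$

By $C_n^{-1}\preceq2\Lambda_n$ and Lemma 2, $\|\mathbf u^0-\mathbf u^*\|_C^2\le12\,\mathbb E_nJ_n(u^*)\le12(Mr+3Bb)^2$. Now (8) yields

$$\Phi(\mathbf u^k)\le\|Z^*-Z\|_\gamma^2+48(Mr+3Bb)^2/k^2.\tag{11}$$

**Conclusion.** Take $\mathbf u=\mathbf u^k$. The vector $Z^*-Z$ is normal to $\mathcal A_w$ and has norm at most $r$. By (10), its inner product with $Y-Z^*$ is at least $-4Br\gamma\delta$. Therefore

$$\Phi(\mathbf u^k)-\|Z^*-Z\|_\gamma^2\ge\|Y-Z^*\|_\gamma^2-8Br\gamma\delta+M^2\gamma^2\delta^2\ge\|Y-Z^*\|_\gamma^2-\frac{16B^2r^2}{M^2}.$$

Together with (11), this proves (5). ∎

## C PROOF OF THEOREM 1

Throughout the while loop, $\|q\|\le a$. Call $y$ a *witness* for the state $(P,a)$ if

$$\|(y,\nabla\bar F(y))-P\|_\gamma\le9\nu a,\qquad\text{where }\gamma=\sqrt{\rho a/\nu}.$$

Witnesses appear only in the analysis. We track the potential

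$$\Psi(y):=\bar F(y)+\tfrac1{100}\sqrt{\nu/\rho}\,\|\nabla\bar F(y)\|^{3/2}.$$

**Lemma 3.** *Let $\nu$ be a sufficiently small absolute constant. Suppose an iteration of the while loop starts at level $a$ with a witness $y$. Then it ends at a level in $[a/3,3a]$ with a witness $y^+$. A warm-up step satisfies $\bar F(y^+)-\bar F(y)\le O(a^{3/2}/\sqrt\rho)$. A main step satisfies*

$$\Psi(y^+)-\Psi(y)\le-\tfrac1{4000}\sqrt{\nu/\rho}\,a^{3/2}.$$

*Proof:* Measure gradients in units of $a$, lengths in units of $a/\gamma$, and losses in units of $a^2/\gamma=\sqrt{\nu/\rho}\,a^{3/2}$. Then $a=\gamma=1$, $\rho=\nu$ and $\sqrt\epsilon<4$.

*Step 1: the new witness.* Each target has the form $Z=P+V$ with $\|V\|\le1$, and $V=0$ in a warm-up step. Let $\Pi$ be the orthogonal projector onto $\{(u,Hu)\}$. The witness and (6) give $\operatorname{dist}(P,\mathcal A_w)\le10\nu$, so $\|Z^*-P-\Pi V\|\le10\nu$.

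Lemma 1 applies with $r=b=4$. It gives $\|Y-Z^*\|\le16B/M+28(M+3B)/k\le\nu$. Set $y^+:=w+u^*$. Since $\|u^*\|\le2$, (6) gives

$$\|Y-P-\Pi V\|\le11\nu,\qquad\|(y^+,\nabla\bar F(y^+))-Y\|\le3\nu.\tag{12}$$

In a main step, $\|q\|=1$. Put $z:=(I+H^2)^{-1}q$ and $v:=Hz$, so that $Hv=q-z$. The three pairs $P+\Pi V$ are

$$(w-z,\ q-v),\qquad\big(w-\tfrac v2,\ \tfrac{q+z}2\big),\qquad(w+v,\ 2q-z).\tag{13}$$

Since $\|v\|\le1/2$ and $0\preceq(I+H^2)^{-1}\preceq I$, their second components have norms in $[1/2,2]$. By (12), the new level $a^+$ lies in $[1/3,3]$. The same holds in a warm-up step.

Passing to the new scale multiplies distances by at most $\max\{1,\sqrt{a^+}\}\le3a^+$. By (12), $y^+$ is therefore a witness. In a warm-up step, $y^+-y$ and both gradients are $O(1)$, so (7) gives the stated bound.

*Step 2: one of the three moves makes progress.* Let $s^2:=\langle q,z\rangle=\|z\|^2+\|v\|^2\le1$, with $s\ge0$. Let $E_1,E_2,E_3$ be the scores of the moves from $P$ to the pairs (13). Using $|\langle z,v\rangle|\le s^2/2$ and $(1+s)^{3/2}\le1+2s$, we obtain

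$$\begin{aligned}
E_1&\le-\tfrac34s^2+\tfrac{2s}{100},\\
E_2&\le-\tfrac38\langle q,v\rangle-\tfrac18\langle z,v\rangle+\tfrac1{100}\big(2^{-3/2}(1+2s)-1\big),\\
E_3&\le\tfrac32\langle q,v\rangle-\tfrac12\langle z,v\rangle+\tfrac1{100}\big(2^{3/2}-1\big).
\end{aligned}$$

If $s\ge1/20$, then $E_1\le-1/2000$. Otherwise we cancel the term $\langle q,v\rangle$, whose sign is unknown. Since $3\sqrt2-5<-3/4$,

$$4E_2+E_3\le\tfrac{s^2}2+\tfrac1{100}\big(3s-\tfrac34\big)\le-0.00475 .$$

In both cases, $\min_iE_i\le-1/2000$.

*Step 3: errors.* The score is a Lipschitz function of $(w'-w,q,q')$ on bounded sets, with absolute constants. By (12), the selected candidate has score at most $-1/2000+O(\nu)$. Replacing both pairs by the graph points of their witnesses changes the score by $O(\nu)$. By (7), the resulting score equals $\Psi(y^+)-\Psi(y)$ up to $O(\nu)$. We fix $\nu\le1/100$ so that these errors total at most $1/4000$. ∎

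**Initialization.** Let $a_0$ be the initial level and $\gamma=\sqrt{\rho a_0/\nu}$. Let $y$ minimize the coercive function $\bar F+\frac\gamma2\|\cdot\|^2$. Then $\bar F(y)\le\bar F(0)$, $\nabla\bar F(y)=-\gamma y$ and $\gamma\|y\|^2\le2\Delta$. Hence

$$\|(y,\nabla\bar F(y))\|_\gamma^2\le4\gamma\Delta\le4\nu^{5/2}a_0^2,$$

so $y$ is a witness for the initial state.

**Number of iterations.** Once $\|q\|=a$, all later steps are main steps. Every warm-up step except possibly the last halves $a$, so there are $O(\log(2+T_0))$ of them. Summing a geometric series in Lemma 3 shows that the first main step, if there is one, starts with

$$\Psi(y)-\inf\bar F=O(a_0^{3/2}/\sqrt\rho)=O(\Delta+\epsilon^{3/4}/\sqrt\rho).$$

Each main step decreases $\Psi$ by $\Omega(\epsilon^{3/4}/\sqrt\rho)$, and $\Psi\ge\inf\bar F$. The loop therefore ends after $O(1+T_0)$ iterations of $O(B)$ rounds each. At that time, $\sqrt\epsilon/12\le a\le\sqrt\epsilon/4$.

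**Refinement.** Let $P_j=(w_j,q_j)$ be the pair after $j$ refinement steps. Put $\gamma_j:=2^j\gamma_0$ and $r_j:=\frac{\sqrt\epsilon}{16}\max\{2^{-j},1/\ell\}$. We show by induction that, for $0\le j\le\ell$,

$$\operatorname{dist}_{\gamma_j}(P_j,\mathcal G)\le\frac{r_j}2,\qquad\|q_j\|\le\frac{\sqrt\epsilon}4+2\sum_{i<j}r_i\le\frac58\sqrt\epsilon.\tag{14}$$

The last witness gives the case $j=0$.

Assume (14) for some $j<\ell$. Since $\rho\sqrt\epsilon/\gamma_j^2\le12\nu$, the error in (6) is at most $\nu r_j/2$ for displacements up to $r_j/\gamma_j$. Thus $\operatorname{dist}_{\gamma_j}(P_j,\mathcal A_{w_j})\le r_j$, and Lemma 1 applies with $r=r_j$ and $b=\sqrt\epsilon\le16\ell r_j$. It gives

$$\|P_{j+1}-Z^*\|_{\gamma_j}\le\frac{r_j}{32}+\frac{7(128+48\ell)}{40000\,\ell}\,r_j\le\frac{r_j}{16}.$$

Hence $\|q_{j+1}-q_j\|\le2r_j$, and $\operatorname{dist}_{\gamma_j}(P_{j+1},\mathcal G)\le r_j/8$ by (6). Doubling the scale gives distance at most $r_j/4\le r_{j+1}/2$, which completes the induction.

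Since $\gamma_\ell\ge L$, (14) and smoothness give $\|\nabla\bar F(w_\ell)\|\le\|q_\ell\|+r_\ell\le\sqrt\epsilon$. The refinement takes $O(B\ell^2)$ rounds, and $\ell=O(\log(2+\kappa))$.

Finally, $L/\mu=O(\kappa/B)$ in the while loop, and $L/\mu=O(2^{-j}\kappa/B)$ in refinement step $j$. Appendix A.3 gives the bound on calls per round, and summing (9) gives the total. ∎

## D PROOF OF THEOREM 2

Sections D.1–D.3 construct a normalized instance for $\sigma\ge24$. Section D.4 treats $1<\sigma<24$, and Section D.5 rescales.

### D.1 Construction

Fix integers $S,K,m\ge1$. The variable $w$ consists of blocks $w_{j,i}\in\mathbb R^m$, indexed by stages $j\le S$ and positions $i\le3K$. For orthogonal matrices $W_{j,i}$ and $n\in\{1,2\}$, define

$$Q_n(w):=K^2\sum_{j=1}^S\ \sum_{\substack{1\le i<3K\\ i\equiv n\ (\mathrm{mod}\ 2)}}\big\|W_{j,i+1}^\top w_{j,i+1}-W_{j,i}^\top w_{j,i}\big\|^2 .$$

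The devices thus own alternate links of each stage. Let $A_n:=\nabla^2Q_n$ and $A:=(A_1+A_2)/2$. Then $0\preceq A_n\preceq4K^2I$.

Up to rotation, $A$ is a direct sum of copies of $K^2$ times the Laplacian of a path on $3K$ vertices. Its nonzero eigenvalues are at least $4K^2\sin^2(\pi/(6K))\ge1$. Hence

$$\|(A_n-A)w\|^2\le\tfrac12\big(\|A_1w\|^2+\|A_2w\|^2\big)\le4K^2\langle w,Aw\rangle\le4K^2\|Aw\|^2.\tag{15}$$

Fix a unit vector $e\in\mathbb R^m$. The *pointer* $e_{j,i}$ is the vector $W_{j,i}e$, placed in block $(j,i)$. Define orthonormal vectors and their coordinates by

$$b_j:=K^{-1/2}\sum_{i\le K}e_{j,i},\quad c_j:=K^{-1/2}\sum_{i>2K}e_{j,i},\quad s_j:=\langle b_j,w\rangle,\quad t_j:=\langle c_j,w\rangle,$$

and set $t_0:=2$. Choose smooth nondecreasing functions $\psi$ and $\varphi$ such that:

- $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$;
- $\varphi=0$ on $(-\infty,-4]$, $\varphi'=1$ on $[-3,3]$, and $\varphi$ is constant on $[4,\infty)$.

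Following [2], let

$$G(w):=\sum_{j=1}^S\big[\psi(-t_{j-1})\varphi(-s_j)-\psi(t_{j-1})\varphi(s_j)\big].$$

Term $j$ vanishes when $|t_{j-1}|\le1$. With $R:=24\sqrt S$, $\chi(x):=1-\psi(x-1)$ and $h(x):=\int_0^x\psi$, define

$$U(w):=\chi(\|w\|/R)\,\big(G(w)-S\varphi(4)\big)+R\,h(\|w\|/R),\qquad F_n:=Q_n+U.$$

The terms of $G$ depend on disjoint sets of orthonormal coordinates. So $|G|=O(S)$, $\|\nabla G\|=O(\sqrt S)$, and the second and third derivatives of $G$ are $O(1)$ in operator norm. For $1\le p\le3$, the $p$-th derivatives of $\chi(\|w\|/R)$ and $h(\|w\|/R)$ are $O(R^{-p})$. By the product rule, there is an absolute constant $C_1\ge20$ with

$$\|\nabla^2U\|\le C_1,\qquad\|\nabla^3U\|\le C_1,\qquad\bar F(0)-\inf\bar F\le C_1S.\tag{16}$$

### D.2 Divergence and stationarity

**Lemma 4.** *For all $w$, $\|\nabla F_n(w)-\nabla\bar F(w)\|\le24K\|\nabla\bar F(w)\|$. If $\|\nabla\bar F(w)\|\le1/20$, then $\|w\|<2R$ and $|t_S|\ge2$.*

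*Proof:* We have $\nabla G=-\sum_j(\alpha_jb_j+\beta_jc_j)$ with $\alpha_j,\beta_j\ge0$. Here $\alpha_j=0$ if $|s_j|\ge4$, and $\beta_j=0$ if $|t_j|\ge4$. Therefore

$$|\langle w,\nabla G\rangle|\le6\sqrt S\,\|\nabla G\|.\tag{17}$$

Since $G\le S\varphi(4)$ and $\chi'\le0$, we can write

$$\nabla\bar F=Aw+\chi\nabla G+\theta\,w/\|w\|$$

with $\theta\ge0$. Moreover, $\theta=0$ if $\|w\|\le R$, and $\theta\ge1$ if $\|w\|\ge2R$. Put $\eta:=\|\nabla\bar F\|$ and $\zeta:=\chi\|\nabla G\|$.

The orthonormal vectors $(3K)^{-1/2}\sum_ie_{j,i}$ lie in $\ker A$. Their inner products with $\nabla G$ are $-(\alpha_j+\beta_j)/\sqrt3$. Since $\alpha_j$ and $\beta_j$ have the same sign, the projection of $\nabla G$ onto $\ker A$ has norm at least $\|\nabla G\|/\sqrt3$. Projecting $\nabla\bar F$ onto $\ker A$ therefore gives $\zeta\le2(\eta+\theta)$.

If $\|w\|\ge R$, taking the inner product of $\nabla\bar F$ with $w/\|w\|$ and using (17) gives $\theta\le\eta+\zeta/4$. This inequality is trivial if $\|w\|<R$. Combining the two inequalities,

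$$\zeta\le8\eta,\qquad\theta\le3\eta,\qquad\|Aw\|\le\eta+\zeta+\theta\le12\eta.$$

The first claim now follows from (15).

Let $\eta\le1/20$. Then $\theta<1$, so $\|w\|<2R$ and $\chi=1$. Since $b_j-c_j\perp\ker A$, we have $|s_j-t_j|\le\sqrt2\|Aw\|<1$. Suppose $|t_S|<2$, and take the first $j\ge1$ with $|t_j|<2$. Then $|t_{j-1}|\ge2$ and $|s_j|\le3$, so $\alpha_j=1$. This contradicts $\zeta\le8\eta<1$. ∎

### D.3 Each stage costs $K$ rounds

**Lemma 5.** *Let the $W_{j,i}$ be independent Haar matrices. Put $p:=3SK(4\tau SK+1)$ and let $m\ge100R^2p$. The output of any algorithm with $SK$ rounds has $\|\nabla\bar F\|>1/20$ with probability at least $9/10$.*

*Proof:* Fix the random seed, and assume that each device makes exactly $\tau$ calls per round. We define a simulated run and show that it equals the true run with probability at least $9/10$.

*Schedule.* Stage $j$ occupies rounds $(j-1)K+1,\dots,jK$. When it starts, disclose all pointers of earlier stages, together with $e_{j,1},\dots,e_{j,K}$.

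In each round, let $e_{j,i}$ be the last disclosed pointer. First run the device that does not own the link $(i,i+1)$. Then disclose $e_{j,i+1}$ and run the other device. This order is legitimate because the devices do not interact within a round. The schedule has two properties:

- While a device runs, each of its links has either both pointers disclosed or neither.
- During stage $j$, the pointers forming $c_j,\dots,c_S$ are undisclosed.

*Quadratic replies.* For each stage, maintain an initially empty list of orthonormal vectors $f\in\mathbb R^m$, together with their images $W_{j,i}f$ for all $i$. To *process* a vector $x$ in block $(j,i)$, let $x'$ be its component orthogonal to the span of the listed images $W_{j,i}f$ and, if it is disclosed, the pointer $W_{j,i}e$. If $x'\ne0$, append $f=W_{j,i}^\top x'/\|x'\|$ to the list and reveal all its images.

After processing, $x$ is a known combination of listed images and possibly the disclosed pointer. By the first property, $W_{j,i'}W_{j,i}^\top x$ is then computable whenever the running device owns a link between positions $i$ and $i'$.

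For a call at $(w,v)$, we process all blocks of $w$ and $v$. This determines $A_nw$, $A_nv$ and $Q_n(w)=\frac12\langle w,A_nw\rangle$ exactly. We also process the output. In total, $p$ vectors are processed.

*Non-quadratic replies.* During stage $j$, the simulation answers with $U^{(j)}$, obtained from $U$ by deleting the terms of $G$ with index above $j$. This function involves only disclosed pointers.

*Overlap.* Let $X$ be the sum of $\langle f,e\rangle^2$ over all final lists. A vector appended from a disclosed block is orthogonal to $e$.

Consider a vector appended from an undisclosed block $(j,i)$, and condition on all matrices except $W_{j,i}$. So far, the simulation has accessed $W_{j,i}$ only through the listed pairs $(f,W_{j,i}f)$. By Appendix A.4, the new vector is uniform on the unit sphere of a subspace of dimension at least $m-p$. Its expected contribution to $X$ is therefore at most $1/(m-p)$.

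Thus $\mathbb EX\le p/(m-p)$. By Markov's inequality, $X<1/(9R^2)$ with probability at least $9/10$.

*Agreement.* Assume this event, and let $w$ be a query point in stage $j$, or the output with $j=S$. If $\|w\|>3R$, then $U=U^{(j)}$ near $w$.

Otherwise, each undisclosed block of $w$ lies in the span of its listed images after processing. So $|\langle e_{j',i},w\rangle|\le\sqrt X\,\|w_{j',i}\|$ for these blocks. By the second property and Cauchy–Schwarz, $|t_{j'}|\le3R\sqrt X<1$ for all $j'\ge j$. Again $U=U^{(j)}$ near $w$.

Every simulated reply is therefore the true reply, and the two runs coincide. The output has $\|w\|>3R$ or $|t_S|<1$, so Lemma 4 completes the proof. ∎

### D.4 Divergence between 1 and 24

Here a lower bound of $S-1$ rounds suffices. Use one block per stage, with independent uniform unit pointers $e_j$, and set $s_j=t_j=\langle e_j,w\rangle$. Let $G_1$ and $G_2$ be the sums of the odd and even terms of $G$. Define $F_n$ by the formula for $U$ with $2G_n$ in place of $G$, and with a radius $R\ge24\sqrt S$ to be chosen. Then $\bar F=U$. After enlarging $C_1$, (16) holds with $F_n$ in place of $U$.

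Define $\eta,\zeta,\theta$ as in Lemma 4, now with $A=0$. Inequality (17) still holds, so

$$\eta^2\ge(1-6\sqrt S/R)(\zeta^2+\theta^2).$$

The gradients of $G_1$ and $G_2$ are nonpositive combinations of the $e_j$. Hence $\|\nabla G_1-\nabla G_2\|\le\|\nabla G\|$. Also, $\theta\ge1$ wherever $\chi'\ne0$. Since $F_n-\bar F=\pm\chi\cdot(G_1-G_2)$,

$$\|\nabla F_n-\nabla\bar F\|\le\zeta+O(S/R)\,\theta.$$

For any $\sigma>1$, a large enough $R$ makes this at most $\sigma\eta$ everywhere. Furthermore, $\eta\le1/20$ forces $\zeta,\theta<1$. As in Lemma 4, this gives $\|w\|<2R$ and $|t_S|\ge2$.

In round $j\le S-1$, first simulate the device that does not own term $j$. Then disclose $e_j$ and simulate the other device. Delete all terms with index above $j$ from the replies. For each deleted term $j'$ of the running device, the pointer $e_{j'-1}$ is undisclosed.

An undisclosed pointer $e_i$ is independent of the current query point or output $w$. Hence

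$$\Pr\big(\|w\|\le3R,\ |\langle e_i,w\rangle|\ge1\big)\le9R^2/m.$$

For large $m$, a union bound excludes all such events with probability at least $9/10$. In that case the simulation is exact. Since $e_S$ is never disclosed, the output has $\eta>1/20$.

### D.5 Scaling

Let $g_0:=20\sqrt\epsilon$ and $r_0:=\sqrt{C_1g_0/\rho}$, and replace $F_n(w)$ by $g_0r_0F_n(w/r_0)$. This preserves the divergence. It turns $\epsilon$-accuracy into the normalized condition $\|\nabla\bar F\|\le1/20$. Hessians are multiplied by $g_0/r_0\le\sqrt\rho\,\epsilon^{1/4}=L/\kappa$, and by (16) they become $\rho$-Lipschitz.

Choose $S:=\lfloor\Delta/(C_1g_0r_0)\rfloor$ and, when $\sigma\ge24$, $K:=\lfloor\min\{\sigma,\sqrt\kappa\}/24\rfloor$. For a large enough $C$, we have $S\ge2$, $S=\Theta(T_0)$ and $C_1\le\kappa$. When $\sigma\ge24$, we also have $K\ge1$ and $4K^2+C_1\le\kappa$.

Thus every realization satisfies Assumption 1 with $\sigma_n=\sigma$. The lower bound on $\nabla^2F_n$ follows from (16) and $A_n\succeq0$.

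The number of rounds ruled out is $SK$ for $\sigma\ge24$, and $S-1$ for $1<\sigma<24$. Both are $\Omega(\min\{\sigma,\sqrt\kappa\}T_0)$. Averaging over the random instance and the seed yields a fixed instance on which the algorithm fails with probability at least $9/10$. ∎
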